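# How Large a Uniform Array Can a Sparse Array Replace in Measurement-Dependent SNR Regimes?

Claude

*Autonomous unpublished manuscript*

*Abstract*—**At equal and bounded total Signal-to-Noise Ratio (SNR), a nested array with $M$ sensors has a Cramér-Rao Bound (CRB) of the same order as a Uniform Linear Array (ULA) with $M^2$ sensors. We determine how far this extends from the CRB to all inference tasks with bounded loss. Consider a fixed number of uncorrelated Gaussian sources in white noise, each with total SNR comparable to $\rho=cM^{1-\alpha}$, $\alpha\ge1$. Let $N^\star$ be the size of the largest ULA whose $L$ snapshots can be simulated, with a small fixed total variation error, from $L$ snapshots of some $M$-sensor array. If $J=L(\rho-\log(1+\rho))$ lies between a positive constant and a small power of $M$, then**

$$\log N^\star=\log\big(M\min\{M,L\}\big)+J+O\big(\sqrt J+\log\log M\big).$$

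**The converse holds for every linear geometry, and random thinning attains it. For $J$ of constant order, the balanced nested array can replace the ULA of its own aperture with $4+o(1)$ times as many snapshots if $\alpha>3/2$. The factor 4 is optimal when the number of sources is unrestricted. If $\alpha<3/2$, no constant factor suffices.**

*Index Terms*—**Cramér-Rao bound, Le Cam deficiency, measurement-dependent SNR, sparse arrays, virtual arrays.**

## I. Introduction

Nested and coprime arrays [2], [3] are often described as giving access to a virtual ULA with order $M^2$ elements at the price of $M$ sensors. At equal per-sensor SNR, the filled array collects more power, so this description cannot be taken literally. Under a total power constraint that obstacle disappears, and a sparse array might stand in for the filled one completely.

Existing comparisons are of two kinds. The first concerns Fisher information. It includes large-array CRB scalings [4], the loss caused by random compression [5], and CRB-optimal geometries [6]. Shahsavari and Pal [1] determined the order of the CRB of two-source separation for every geometry in the measurement-dependent SNR (MD-SNR) regime. Their result implies that, at equal total SNR, a nested array and the ULA of the same aperture have CRBs of the same order. The second kind concerns particular procedures, such as coarray ESPRIT [7], array interpolation [8] and learned emulation of a large array [9].

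Neither kind shows whether one array can do everything that another can. Le Cam's deficiency [10], [11] measures this. The closest results we know are those of Golubev, Nussbaum and Zhou [12], who compare a fully observed Gaussian sequence with smooth spectrum to white noise, and of Bresler and Harbuzova [13], who transform spiked covariance data into spiked Wigner data. Neither compares sampling geometries. We are not aware of an earlier bound on the deficiency between a sparse and a filled array.

**Our Contributions:** We ask: *what is the largest ULA that $M$ sensors can replace in the MD-SNR regime, for every estimator and test at once?* Theorem 1 answers this with matching bounds, for a fixed number of sources of comparable power and the range of $J$ given above. The converse holds already in the model of [1], where only the separation is unknown. The construction works even when all directions and powers are unknown. Theorem 2 gives the critical exponent $\alpha=3/2$ and the exact snapshot cost for nested arrays.

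The proofs build on several known ideas: random arrays [14], Gaussian interpolation [15], and an integration by parts modeled on Stein kernel bounds [16]. The regression step in Theorem 2 is related to the orthogonalization in [13].

## II. Problem Formulation and Review of Past Work

### A. Measurement Model

An array is a set $\mathcal D$ of $M$ real positions, in half wavelengths. For a spatial frequency $\omega\in[-\pi,\pi]$, let

$$\mathbf u_{\mathcal D}(\omega)=M^{-1/2}\big(e^{jd\omega}\big)_{d\in\mathcal D},\qquad \phi_{\mathcal D}(\omega)=\frac1M\sum_{d\in\mathcal D}e^{jd\omega}.$$

A *scene* $\vartheta$ is a list of uncorrelated sources with frequencies $\omega_i$ and total SNRs $\rho_i$. With the noise normalized, the snapshots are i.i.d. $\mathcal{CN}(\mathbf 0,\mathbf R_{\mathcal D})$, where

$$\mathbf R_{\mathcal D}=\mathbf I+\sum_i\rho_i\,\mathbf u_{\mathcal D}(\omega_i)\mathbf u_{\mathcal D}(\omega_i)^H .$$

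We write $\mathbb P^L_{\mathcal D,\vartheta}$ for the law of $L$ snapshots. The reference array is the ULA $\mathcal U=\{1,\dots,N\}$. It observes the same scene, so both arrays have the same *total* SNR.

In the MD-SNR regime of [1], the per-sensor SNR of $\mathcal D$ is $cM^{-\alpha}$ with $\alpha\ge1$. Accordingly, we set

$$\rho=cM^{1-\alpha}\le c,\qquad T=L\rho^2,\qquad J=L\big(\rho-\log(1+\rho)\big).$$

Then $2J\le T\le2(1+c)J$. We consider three classes of scenes.

- (S1) Two sources of total SNR $\rho$, at a known frequency $w$ and an unknown frequency $w+\delta\in[-\pi,\pi]$. This is the model of [1].
- (S2) A fixed number $K$ of sources with arbitrary unknown frequencies and unknown $\rho_i\in[\rho,\kappa\rho]$, where $\kappa\ge1$ is fixed.
- (S3) Any finite number of sources with $\sum_i\rho_i\le2\rho$.

Class (S1) is contained in (S3), and in (S2) with $K=2$.

### B. Review of the CRB and of Deficiency

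In this notation, [1, Theorem 1] states that under (S1)

$$\mathrm{CRB}_{\mathcal D}(\delta)=\Theta\big(1/(T\operatorname{Var}\mathcal D)\big),\tag{1}$$

where $\operatorname{Var}\mathcal D$ is the variance of the sensor positions. Thus the CRB depends on the geometry, up to constants, through one number only.

A *simulator* $\mathsf S$ is a randomized map from the data of $\mathcal D$ to data for $\mathcal U$. It may depend on the class of scenes, but not on the scene. The deficiency is

$$\Delta(\mathcal D,L';\mathcal U,L)=\inf_{\mathsf S}\sup_\vartheta\ \mathrm{TV}\big(\mathsf S\mathbb P^{L'}_{\mathcal D,\vartheta},\ \mathbb P^L_{\mathcal U,\vartheta}\big).$$

If it is below $\varepsilon$, then any ULA algorithm can be run on simulated data, and the probability of each outcome changes by less than $\varepsilon$. Let $N^\star$ be the largest $N$ for which some $M$-sensor array has $\Delta(\mathcal D,L;\mathcal U,L)\le\varepsilon$.

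As a benchmark, define

$$\nu=\mathrm{TV}\big(\mathcal{CN}(\mathbf 0,(1+\rho)\mathbf I_L),\,\mathcal{CN}(\mathbf 0,\mathbf I_L)\big)\ \ge\ 1-e^{-J/(2+c)^2}.\tag{2}$$

The inequality follows from the Bhattacharyya coefficient $(1-\rho^2/(2+\rho)^2)^{L/2}$. Under (S1), error $\nu$ is achieved by ignoring the data and generating only the known source and the noise.

We use two standard facts. First, if $\mathbf R,\mathbf R'\succeq\mathbf I/2$, the symmetrized Kullback-Leibler divergence and Pinsker's inequality give

$$\mathrm{TV}\big(\mathcal{CN}(\mathbf 0,\mathbf R)^{\otimes L},\mathcal{CN}(\mathbf 0,\mathbf R')^{\otimes L}\big)\le\sqrt{2L}\,\|\mathbf R-\mathbf R'\|_F .\tag{3}$$

The second is Le Cam's randomization criterion [10], [11, Ch. 6]. Suppose that the set of scenes is finite. A decision problem consists of a prior $(q_\vartheta)$ and finitely many actions $\psi$, with gains $\psi(\vartheta)\in[0,1]$. If $\Lambda_\vartheta$ are likelihood ratios with respect to a reference law, the optimal expected gain is

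$$\mathbb E\max_\psi\sum_\vartheta q_\vartheta\,\psi(\vartheta)\Lambda_\vartheta ,\tag{4}$$

with the expectation taken under that law. If the optimal gains of two experiments differ by at most $\varepsilon$ in every decision problem, then both deficiencies between them are at most $\varepsilon$.

## III. Main Result: The Largest ULA That $M$ Sensors Can Replace

**Theorem 1:** Fix $c>0$, $\alpha\ge1$, $K$, $\kappa$ and $0<\varepsilon<1$, and let the scenes range over (S1) or (S2). There is a constant $C=C(c,K,\kappa,\varepsilon)$ such that the following hold.

(a) Let $\mathcal D$ be any array of $M$ sensors, let $L'\ge1$, and put $J'=L'(\rho-\log(1+\rho))$. If

$$N\ge C\,M\min\{M,L'\}\,\log(2ML')\,e^{J'+C\sqrt{J'}},\tag{5}$$

then $\Delta(\mathcal D,L';\mathcal U,L)\ge\nu-\varepsilon$.

(b) Let $\ell=2+J+\log N$. If

$$\ell^{\,C}\le M\le N\le\ell^{-C}M\min\{M,L\}\,e^{J-C\sqrt J},\tag{6}$$

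then some $\mathcal D\subset\mathcal U$ with $M$ sensors satisfies both $\Delta(\mathcal D,L;\mathcal U,L)\le\varepsilon$ and $\Delta(\mathcal U,L;\mathcal D,L)\le\varepsilon$.

(c) Fix $J_0>0$ and suppose that $\varepsilon<1-e^{-J_0/(2+c)^2}$. There is $\zeta>0$ such that, as $M\to\infty$ with $J_0\le J\le M^\zeta$,

$$\log N^\star=\log\big(M\min\{M,L\}\big)+J+O\big(\sqrt J+\log\log M\big).\tag{7}$$

The two terms in (7) have a simple interpretation. The sample covariance of $\mathcal D$ has order $M\min\{M,L\}$ free parameters. Of the $N$ independent beams of the ULA, roughly $Ne^{-J}$ contain noise as strong as a source. Replacement is possible when the first number exceeds the second.

*Proof of (a):* Put $\gamma=\varepsilon/20$ and $n=N-1$. Place all sources but one at $w$, each with total SNR $\rho$. Let the last source have total SNR $\rho$ and lie at one of the $n$ frequencies $\omega_k=w+2\pi k/N$, $1\le k\le n$, reduced modulo $2\pi$. Call this hypothesis $k$.

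*Step 1: The likelihoods of $\mathcal D$ have a short description.* After whitening by the known part of the covariance, the columns of the data matrix $\mathbf Y$ have covariance $\mathbf I+\mathbf v_k\mathbf v_k^H$, with $\|\mathbf v_k\|^2\le\rho$. The likelihood ratio with respect to white noise is

$$\Lambda_k=(1+\|\mathbf v_k\|^2)^{-L'}\exp\frac{\|\mathbf v_k^H\mathbf Y\|^2}{1+\|\mathbf v_k\|^2}.$$

Under hypothesis $k$, $\log\Lambda_k$ has mean at most $J'$ and variance at most $L'\rho^2$. Set

$$\bar\Lambda=\exp\big(J'+\sqrt{L'\rho^2/\gamma}\big),\qquad s^2=L'(M+\rho)/\gamma .$$

By the Chebyshev and Markov inequalities, the events $\Lambda_k>\bar\Lambda$ and $\|\mathbf Y\|_F>s$ each have probability at most $\gamma$ under hypothesis $k$.

Write $\mathbf Y\mathbf Y^H=\mathbf V\mathbf V^H$, where $\mathbf V$ is $M\times r$ and $r=\min\{M,L'\}$. Each $\log\Lambda_k$ is a $2s$-Lipschitz function of $\mathbf V$ on the Frobenius ball of radius $s$. A $\gamma/(2s)$-net of this ball therefore gives a fixed family $\mathcal B\subset[0,\bar\Lambda]^n$ with

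$$\log|\mathcal B|\le2Mr\log(1+4s^2/\gamma)$$

and the following property. Whenever $\|\mathbf Y\|_F\le s$, some $\boldsymbol\beta\in\mathcal B$ satisfies

$$e^{-\gamma}\beta_k\le\min\{\Lambda_k,\bar\Lambda\}\le e^\gamma\beta_k\quad\text{for all }k.\tag{8}$$

*Step 2: An event for the ULA.* The vectors $\mathbf u_{\mathcal U}(\omega_k)$ are orthonormal and orthogonal to $\mathbf u_{\mathcal U}(w)$. The $n$ corresponding beam outputs are therefore independent. The true beam has law $\mathcal{CN}(\mathbf 0,(1+\rho)\mathbf I_L)$ and the others have law $\mathcal{CN}(\mathbf 0,\mathbf I_L)$.

Apply to every beam a test that attains (2). It has some false alarm probability $q_0$ and detection probability $q_0+\nu$. Let $\mathcal E$ be the set of beams where it reports a source. Call $\mathcal E$ *balanced* if, for every $\boldsymbol\beta\in\mathcal B$,

$$\sum_{k\in\mathcal E}\beta_k\le(q_0+\gamma)\sum_{k=1}^n\beta_k+x,\qquad x=\bar\Lambda\Big(1+\frac{\log(|\mathcal B|/\gamma)}{8\gamma}\Big).\tag{9}$$

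For i.i.d. Bernoulli$(q_0)$ variables $\chi_k$ and $t=8\gamma/\bar\Lambda$, Hoeffding's lemma [17] gives

$$\mathbb E\,e^{t\sum\beta_k(\chi_k-q_0)}\le e^{t^2\bar\Lambda\sum\beta_k/8}=e^{t\gamma\sum\beta_k}.$$

Apply Markov's inequality and a union bound over $\mathcal B$, and note that the true beam adds at most $\bar\Lambda$ to the left side of (9). It follows that $\mathcal E$ is balanced with probability at least $1-\gamma$. Under hypothesis $k$, the event

$$\mathcal A_k=\{k\in\mathcal E,\ \mathcal E\text{ is balanced}\}$$

thus has probability at least $q_0+\nu-\gamma$ for true ULA data.

*Step 3: No simulator reproduces this event.* Compute $\mathcal E$ from the output of any simulator. Let $\mathbb E_0$ denote expectation when $\mathbf Y$ is white. Changing measure and then using (8), (9) and $\mathbb E_0\Lambda_k=1$, we obtain

$$\begin{aligned}\frac1n\sum_k\Pr\nolimits_k(\mathcal A_k)&\le2\gamma+\mathbb E_0\Big[\mathbf 1\{\|\mathbf Y\|_F\le s,\ \mathcal E\text{ balanced}\}\,\frac1n\sum_{k\in\mathcal E}\min\{\Lambda_k,\bar\Lambda\}\Big]\\&\le2\gamma+e^{2\gamma}(q_0+\gamma)+e^\gamma x/n\\&\le q_0+9\gamma+2x/n .\end{aligned}$$

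Hence $\Delta\ge\nu-10\gamma-2x/n$. For large $C$, (5) gives $2x/n\le\varepsilon/2$. ∎

*Proof of (b):* It suffices to treat (S2). We interpolate between the two arrays and show that a smoothed version of the gain (4) barely changes along the path.

In this proof, $\lesssim$ and $O(\cdot)$ hide constants that depend only on $c,K,\kappa$. Let $A$ be a large constant, chosen at the end, and put $Q=\lceil A(1+T)\rceil$.

*Step 1: The array.* Draw $M$ positions from $\mathcal U$ without replacement. Apply Hoeffding's inequality [17] at $N^2$ equispaced frequencies, and use $|\phi_{\mathcal D}'-\phi_{\mathcal U}'|\le2N$ between them. This shows that some draw satisfies

$$\sup_\omega|\phi_{\mathcal D}(\omega)-\phi_{\mathcal U}(\omega)|\le\eta:=C_1\sqrt{\ell/M},\tag{10}$$

where $C_1\ge1$ is absolute. We have $N\eta^2\ge1$. If $C$ is large in terms of $A$, then (6) also gives $\eta\le1/Q$.

*Step 2: Grid and clusters.* Round each frequency to a multiple of $2\pi/(NQ)$, and round each SNR down to a value $\rho(1+i/Q)$. Either covariance changes by $O(\rho/Q)$ in Frobenius norm. By (3), this costs $O(\sqrt T/Q)=O(1/A)$ in deficiency. We may therefore restrict attention to the finitely many grid scenes.

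Link two sources if their circular distance is at most $Q/N$. A *cluster* is a connected multiset of at most $K$ grid sources. Two clusters are *far* if no link joins them. Every scene splits into pairwise far clusters, and we write $a\in\vartheta$ for these. Each grid frequency belongs to at most $Q^{O(1)}$ clusters. For unlinked frequencies, $|\phi_{\mathcal U}(\omega-\omega')|\le\pi/Q$.

*Step 3: A path between the arrays.* For $0\le t\le1$, define

$$\mathbf u_t(\omega)=\begin{bmatrix}\sqrt{1-t}\,\mathbf u_{\mathcal D}(\omega)\\ \sqrt t\,\mathbf u_{\mathcal U}(\omega)\end{bmatrix},\qquad\mathbf b(\omega)=\mathbf u_t(\omega)^H\mathbf W,$$

where $\mathbf W$ is an $(M+N)\times L$ white Gaussian matrix. The entries of $\mathbf b$ are independent Gaussian fields with covariance kernel $\phi_t=(1-t)\phi_{\mathcal D}+t\phi_{\mathcal U}$. Denote expectation by $\mathbb E_t$.

For a cluster $a$, let $\mathbf P_a$ be the diagonal matrix of its SNRs, $\boldsymbol\Psi_a$ the Gram matrix of its *ULA* steering vectors, and $\mathbf B_a$ the matrix with rows $\mathbf b(\omega)$, $\omega\in a$. Define

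$$\mathbf C_a=(\mathbf P_a^{-1}+\boldsymbol\Psi_a)^{-1},\qquad X_a=\operatorname{tr}(\mathbf B_a^H\mathbf C_a\mathbf B_a)-L\log\det(\mathbf I+\mathbf P_a\boldsymbol\Psi_a).$$

Note that $\|\mathbf C_a\|\lesssim\rho$ and $\mathbf C_a=\mathbf P_a+O(\rho^2)$.

Take any family $\mathcal F$ of pairwise far clusters with at most $2K$ sources in total, and put $X_{\mathcal F}=\sum_{a\in\mathcal F}X_a$. Let $\mathbf U$ collect the vectors $\mathbf u_t$ of its sources, and let $\boldsymbol\Phi=\mathbf U^H\mathbf U$. Let $\mathbf P$, $\boldsymbol\Psi$, $\mathbf C$ be block diagonal with blocks $\mathbf P_a$, $\boldsymbol\Psi_a$, $\mathbf C_a$. The matrix $\mathbf D=\boldsymbol\Psi-\boldsymbol\Phi$ has zero diagonal and entries $O(1/Q)$. For large $A$, the matrix $\mathbf P'=(\mathbf P^{-1}+\mathbf D)^{-1}$ is positive definite, and

$$(\mathbf I-\mathbf U\mathbf C\mathbf U^H)^{-1}=\mathbf I+\mathbf U\mathbf P'\mathbf U^H,\qquad(\mathbf I+\mathbf P\boldsymbol\Psi)(\mathbf I-\mathbf C\boldsymbol\Phi)=\mathbf I+\mathbf P\mathbf D .$$

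Consequently, weighting the law of $\mathbf W$ by $e^{X_{\mathcal F}}$ gives

$$Z\cdot\mathcal{CN}\big(\mathbf 0,\mathbf I+\mathbf U\mathbf P'\mathbf U^H\big)^{\otimes L},\qquad Z=\det(\mathbf I+\mathbf P\mathbf D)^{-L}=e^{O(T/Q^2)}.\tag{11}$$

The estimate of $Z$ uses $\operatorname{tr}(\mathbf P\mathbf D)=0$. We call the normalized law in (11) the *tilted law*. We need two consequences of (11).

First, $\mathbf P'=\mathbf P+O(\rho^2/Q)$. Let $\Lambda_\vartheta$ be the true likelihood ratio of scene $\vartheta$, for $\mathcal D$ at $t=0$ and for $\mathcal U$ at $t=1$. Then (3) and (11) give

$$\mathbb E_t\big|e^{X_\vartheta}-\Lambda_\vartheta\big|\lesssim T/Q^2+\sqrt L\rho^2/Q\lesssim1/A,\qquad t\in\{0,1\}.\tag{12}$$

Second, under the tilted law the columns of $\mathbf U^H\mathbf W$ have covariance

$$\boldsymbol\Sigma=\boldsymbol\Phi+\boldsymbol\Phi\mathbf P'\boldsymbol\Phi=\boldsymbol\Psi+\boldsymbol\Psi\mathbf P\boldsymbol\Psi-\mathbf D+O(\rho/Q).\tag{13}$$

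We have $\mathbf C_a(\boldsymbol\Psi_a+\boldsymbol\Psi_a\mathbf P_a\boldsymbol\Psi_a)=\mathbf P_a\boldsymbol\Psi_a$ and $\operatorname{tr}(\mathbf C_a\mathbf D_{aa})=O(\rho^2/Q)$. Hence, for $a\in\mathcal F$, the variable $X_a$ has tilted mean $J_a+O(T/Q)$ and tilted variance $O(T)$, where

$$J_a=L\big[\operatorname{tr}(\mathbf P_a\boldsymbol\Psi_a)-\log\det(\mathbf I+\mathbf P_a\boldsymbol\Psi_a)\big]\ge J .$$

The inequality holds because the eigenvalues of $\mathbf P_a\boldsymbol\Psi_a$ are nonnegative and the largest is at least $\rho$. By Chebyshev's inequality,

$$\mathbb E_t\Big[e^{X_\vartheta}\,\mathbf 1\Big\{\max_{a\in\vartheta}|X_a-J_a|>A\sqrt T\Big\}\Big]\lesssim A^{-2}.\tag{14}$$

*Step 4: Smoothing the gain.* Fix a decision problem. Put

$$\tau=J-A\sqrt T-2,\qquad\tau'=\max_aJ_a+A\sqrt T+1,\qquad g(x)=e^{\min\{x,\tau'\}}\min\{1,(x-\tau)_+\}.$$

For a vector $\mathbf x=(x_a)$ indexed by all clusters, define

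$$F(\mathbf x)=\max_\psi\sum_\vartheta q_\vartheta\,\psi(\vartheta)\prod_{a\in\vartheta}g(x_a),\qquad G(\mathbf x)=\mathbb E\,F(\mathbf x+\boldsymbol\xi/Q).$$

Here the $\xi_a$ are i.i.d. with a fixed smooth density $h$, supported on $[-1,1]$ and satisfying $\int h'^2/h<\infty$. The function $G$ is smooth with bounded derivatives. Since $0\le g(x)\le e^x$, with $g(x)=e^x$ on $[\tau+1,\tau']$, (12) and (14) show that

$$\big|\text{optimal gain (4)}-\mathbb E_tG(\mathbf X)\big|\lesssim1/A,\qquad t\in\{0,1\}.\tag{15}$$

Let $m_a(\mathbf x)=\sum_{\vartheta\ni a}q_\vartheta e^{x_\vartheta}$. Since $|g'(x)|\le2e^x$, we have $|\partial_aF|\le2m_a$ almost everywhere, and so $|\partial_aG|\lesssim m_a$. Integration by parts gives

$$\partial_{a'}\partial_aG(\mathbf x)=-Q\,\mathbb E\big[\partial_aF(\mathbf x+\boldsymbol\xi/Q)\,(h'/h)(\xi_{a'})\big].$$

This derivative vanishes when $x_{a'}<\tau-1$, because $G$ is then locally independent of $x_{a'}$. The variables $(h'/h)(\xi_{a'})$ are independent and centered, with finite variance. Therefore, for any complex numbers $z_{a'}$,

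$$\Big|\sum_{a'}z_{a'}\,\partial_{a'}\partial_aG(\mathbf x)\Big|\lesssim Q\,m_a(\mathbf x)\Big(\sum_{a'}|z_{a'}|^2\,\mathbf 1\{x_{a'}\ge\tau-1\}\Big)^{1/2}.\tag{16}$$

The right side involves an $\ell_2$ norm, and only over the clusters that look like sources. This is what produces both terms of (7).

*Step 5: Differentiating along the path.* Let $\dot{\boldsymbol\Phi}_{aa'}$ be the $t$-derivative of the cross Gram matrix of clusters $a$ and $a'$. By (10), its entries have modulus at most $\eta$. The Gaussian interpolation formula gives

$$\frac d{dt}\mathbb E_tG(\mathbf X)=\sum_aL\operatorname{tr}(\mathbf C_a\dot{\boldsymbol\Phi}_{aa})\,\mathbb E_t\partial_aG+\sum_{a,a'}\mathbb E_t\big[\Xi_{aa'}\,\partial_{a'}\partial_aG\big],\tag{17}$$

where $\Xi_{aa'}=\operatorname{tr}(\mathbf B_a^H\mathbf C_a\dot{\boldsymbol\Phi}_{aa'}\mathbf C_{a'}\mathbf B_{a'})$.

The diagonal of $\dot{\boldsymbol\Phi}_{aa}$ is zero, so $L\operatorname{tr}(\mathbf C_a\dot{\boldsymbol\Phi}_{aa})=O(T\eta)$. By (11), $\sum_a\mathbb E_tm_a\lesssim1$. The first sum in (17) is thus $O(1/A)$.

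By (16), (11) and the Cauchy-Schwarz inequality, the second sum is at most a constant times

$$Q\max_\vartheta\max_{a\in\vartheta}\Big(\sum_{a'}\mathbb E_t\big[e^{X_\vartheta}|\Xi_{aa'}|^2\,\mathbf 1\{X_{a'}\ge\tau-1\}\big]\Big)^{1/2}.\tag{18}$$

We have $|\Xi_{aa'}|\lesssim\rho^2\eta\max_{\omega\in a,\,\omega'\in a'}|\mathbf b(\omega')\mathbf b(\omega)^H|$. Under any tilted law, the entries of $\mathbf b$ have variance $O(1)$. If $\sigma$ denotes the covariance between corresponding entries of $\mathbf b(\omega)$ and $\mathbf b(\omega')$, then

$$\mathbb E\,|\mathbf b(\omega')\mathbf b(\omega)^H|^2=L^2|\sigma|^2+O(L).\tag{19}$$

At most $Q^{O(1)}$ clusters $a'$ fail to be far from $\vartheta$. For these, drop the indicator and apply (11) with $\mathcal F=\vartheta$. Each contributes $O(T^2\eta^2)$ to the sum in (18).

If $a'$ is far from $\vartheta$, bound the indicator by $e^{X_{a'}-\tau+1}$ and apply (11) with $\mathcal F=\vartheta\cup\{a'\}$. Let $\mu_{a'}$ be the maximum of $|\phi_t(\omega-\omega')|$ over $\omega\in\vartheta$ and $\omega'\in a'$. The off-diagonal blocks between $\vartheta$ and $a'$ of both $\boldsymbol\Phi$ and $\mathbf P'^{-1}$ are $O(\mu_{a'})$. By block inversion, that of $\mathbf P'$ is $O(\rho^2\mu_{a'})$. The first expression in (13) then gives $|\sigma|\lesssim\mu_{a'}$. By (19), the contribution of $a'$ is

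$$O\big(e^{-\tau}T^2\eta^2(\mu_{a'}^2+1/L)\big).$$

By Parseval's identity, $|\phi_{\mathcal U}|^2$ sums to $Q$ over the $NQ$ grid frequencies. With (10) and $N\eta^2\ge1$, this gives $\sum_{a'}\mu_{a'}^2\lesssim Q^{O(1)}N\eta^2$. There are at most $NQ^{O(1)}$ clusters in all. Since $T\le Q$, (18) is at most a constant times

$$Q^{O(1)}\Big[\eta^2+Ne^{-\tau}\eta^2\Big(\eta^2+\frac1L\Big)\Big]^{1/2}\lesssim Q^{O(1)}\,\ell\,\Big[\frac1M+\frac{Ne^{-J+A\sqrt T}}{M\min\{M,L\}}\Big]^{1/2}.$$

By (6), this is at most $1/A$ once $C$ is large in terms of $A$.

Integrate (17) over $t$ and use (15). The optimal gains of the two arrays differ by $O(1/A)$ in every decision problem. The randomization criterion and Step 2 bound both deficiencies by $O(1/A)$. Choose $A$ so that this is at most $\varepsilon$. ∎

*Proof of (c):* By (2), $\nu-\varepsilon$ is bounded below by a positive constant. Apply (a) with $L'=L$ and with half of that constant in place of $\varepsilon$. Since $L\le2(1+c)J/\rho^2$, we have $\log(2ML)=O(\log M)$. This gives the upper bound in (7).

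For the lower bound, let $\ell_0=2+2J+2\log M$ and

$$N=\big\lfloor\ell_0^{-C}M\min\{M,L\}e^{J-C\sqrt J}\big\rfloor .$$

If $N<M$, the bound follows from $N^\star\ge M$. Otherwise $\ell\le\ell_0$, and (6) holds for large $M$ with $\zeta=1/(2C)$. Finally, $\log\ell_0=O(\sqrt J+\log\log M)$. ∎

**Remark 1:** The transition is abrupt. Under (S1) and (5), no geometry improves by more than $\varepsilon$ on a simulator that ignores its data. The error of that simulator tends to 1 as $J\to\infty$. Part (a) is a statement about the worst decision problem, and a particular task may need fewer sensors. The simulator in (b) is shown to exist, but we do not give an efficient algorithm for it.

## IV. Exact Snapshot Cost of the Nested Array

Fix $0<\mu<1$, and let $N_1=\lfloor\mu M\rfloor$ and $N_2=M-N_1$. As in [1], the nested array is

$$\mathcal D_{\rm Nest}=\{1,\dots,N_1\}\cup(N_1+1)\{1,\dots,N_2\}.$$

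We compare it with the ULA of the same aperture, $N=N_2(N_1+1)$. Put $\lambda_\star=1/(\mu(1-\mu))$, which equals 4 for the balanced array $\mu=1/2$.

**Theorem 2:** Fix $c,\lambda,J_0>0$ and $\alpha\ge1$. Let $M\to\infty$ with $J\ge J_0$, let $L'=\lceil\lambda L\rceil$, and write $\Delta=\Delta(\mathcal D_{\rm Nest},L';\mathcal U,L)$.

(a) If $\alpha>3/2$, $J=o(M)$ and $\lambda>\lambda_\star$, then $\Delta\to0$ over (S3), and hence over (S1). The simulator is explicit.

(b) If $\alpha>1$ and $\lambda<\lambda_\star$, then $\liminf\Delta>0$ over (S3).

(c) If $\alpha<3/2$ and $J=o(\log M)$, then $\Delta\ge\nu-o(1)$ over (S1), for every $\lambda$.

*Proof of (a):* Let $r(k)=\sum_i\rho_ie^{jk\omega_i}$, so that $|r(k)|\le2\rho$. Let $\mathcal L$ be the set of $1\le k<N$ not divisible by $N_1+1$, and put $\mathbf r=(r(k))_{k\in\mathcal L}$. The hypotheses give

$$\rho\sqrt M\to0,\qquad T/M\to0,\qquad\rho\sqrt T\to0,\qquad L/M\to\infty .$$

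Since $M^2/N\to\lambda_\star$, we can fix $\gamma>0$ such that, for large $M$,

$$(1-\gamma)L'/M^2>(1+\gamma)L/N .\tag{20}$$

*Step 1: Extracting the coarray in white noise.* Split the data into $\mathbf Y_1$ from the first subarray and $\mathbf Y_2$ from the second, and partition the covariance accordingly. The entries of $\mathbf R_{21}$ are the numbers $r(k)/M$, $k\in\mathcal L$, each occurring once.

Put $\mathbf G=\mathbf Y_1\mathbf Y_1^H$. Given $\mathbf Y_1$, Gaussian regression gives

$$\mathbf Y_2\mathbf Y_1^H\mathbf G^{-1}=\mathbf R_{21}\mathbf R_{11}^{-1}+\boldsymbol\Sigma^{1/2}\mathbf W\mathbf G^{-1/2},$$

where $\mathbf W$ is white and $\boldsymbol\Sigma=\mathbf R_{22}-\mathbf R_{21}\mathbf R_{11}^{-1}\mathbf R_{12}$. As $\mathbf I\preceq\boldsymbol\Sigma\preceq\mathbf R_{22}$, we have $\|\boldsymbol\Sigma-\mathbf I\|_F\le2\rho$. By (3), replacing $\boldsymbol\Sigma$ by $\mathbf I$ costs $O(\rho\sqrt M)$ in total variation.

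Since $N_1=o(L')$ and $\mathbf R_{11}\succeq\mathbf I$, the singular value bound for Gaussian matrices [18] gives $\mathbf G\succeq L_0\mathbf I$ with probability $1-o(1)$, where $L_0=(1-\gamma)L'$. On this event, add $\mathbf W'(L_0^{-1}\mathbf I-\mathbf G^{-1})^{1/2}$, with $\mathbf W'$ white and independent. The total noise is now white with variance $1/L_0$. Replacing the mean by $\mathbf R_{21}$ costs $O(\sqrt{L_0}\rho^2)=o(1)$.

After rescaling, and up to total variation $o(1)$, we have obtained

$$\boldsymbol\xi_0\sim\mathcal{CN}(\mathbf F_0\mathbf r,\mathbf F_0),\qquad\mathbf F_0=(L_0/M^2)\,\mathbf I .$$

*Step 2: An autoregressive model of the ULA.* Let $\boldsymbol\Gamma$ be the $N\times N$ matrix with entries $r(m-m')/N$ for $m-m'\in\mathcal L$, and zero elsewhere. Consider data generated by $\mathbf Y=\boldsymbol\Gamma\mathbf Y+\mathbf W$, with $\mathbf W$ white. Since $\|\boldsymbol\Gamma\|_F\le2\rho$, the covariance is $\mathbf I+\boldsymbol\Gamma+\boldsymbol\Gamma^H+O(\rho^2)$ in Frobenius norm.

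The matrix $\mathbf R_{\mathcal U}-\mathbf I-\boldsymbol\Gamma-\boldsymbol\Gamma^H$ has at most $NN_2$ nonzero entries, each of modulus at most $2\rho/N$. By (3), the autoregressive law is within $O(\sqrt{T/M}+\rho\sqrt T)=o(1)$ of the ULA law.

Let $\mathbf y_m\in\mathbb C^L$ hold the samples of sensor $m$. The model says that, given the earlier sensors, $\mathbf y_m\sim\mathcal{CN}(\mathbf Z_m\mathbf r,\mathbf I)$. Here $\mathbf Z_m$ has columns $\mathbf y_{m-k}/N$, $k\in\mathcal L$, with $\mathbf y_i=\mathbf 0$ for $i\le0$.

*Step 3: Generating the sensors in order.* For $m=1,\dots,N$, put $\mathbf F_m=\mathbf F_{m-1}-\mathbf Z_m^H\mathbf Z_m$, and abort unless $\mathbf F_m\succ0$. With fresh white noise $\mathbf w_m$, set

$$\mathbf y_m=\mathbf Z_m\mathbf F_{m-1}^{-1}\boldsymbol\xi_{m-1}+\big(\mathbf I-\mathbf Z_m\mathbf F_{m-1}^{-1}\mathbf Z_m^H\big)^{1/2}\mathbf w_m,\qquad\boldsymbol\xi_m=\boldsymbol\xi_{m-1}-\mathbf Z_m^H\mathbf y_m .$$

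Suppose that $\boldsymbol\xi_{m-1}\sim\mathcal{CN}(\mathbf F_{m-1}\mathbf r,\mathbf F_{m-1})$ given the earlier outputs. Then, conditionally, $\mathbf y_m$ has covariance $\mathbf I$ and $\operatorname{Cov}(\boldsymbol\xi_{m-1},\mathbf y_m)=\mathbf Z_m^H$. Hence $\mathbf y_m\sim\mathcal{CN}(\mathbf Z_m\mathbf r,\mathbf I)$ and $\boldsymbol\xi_m\sim\mathcal{CN}(\mathbf F_m\mathbf r,\mathbf F_m)$ are conditionally independent. By induction, the output follows the autoregressive law exactly until an abort.

It remains to bound the probability of an abort under that law. Each $\mathbf Z_m\mathbf x$ is one term of a convolution, so Parseval's identity gives

$$\sum_m\mathbf Z_m^H\mathbf Z_m\preceq\frac1N\sup_\omega\|\mathbf u_{\mathcal U}(\omega)^H\mathbf Y\|^2\;\mathbf I .$$

For each $\omega$, the squared norm is a sum of $L$ i.i.d. exponential variables with mean $1+O(\rho)$. It is also a trigonometric polynomial in $\omega$ of degree below $N$. By Bernstein's inequality, its supremum is at most $(1-\pi/N)^{-1}$ times its maximum over $N^2$ equispaced points. Since $L/\log N\to\infty$, a Chernoff bound shows that the supremum is at most $(1+\gamma)L$ with probability $1-o(1)$. On this event, (20) excludes an abort. All estimates are uniform over (S3). ∎

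*Proof of (b):* Let $a=\sqrt{2J_0/L}\le\rho$. For a fixed positive integer $m$, define

$$h(k)=a\,\big(1-e^{jk/N}\big)\big(1-e^{2\pi jk/(N_1+1)}\big)\cos^{2m}(k/N).$$

This is a real combination of exponentials $e^{jk\omega}$. Its coefficients sum to zero, and their absolute values sum to at most $4a$. Its positive and negative parts therefore define two scenes in (S3), with covariances $\mathbf R^\pm$ and with $r^+-r^-=h$.

Put $\chi(x)=|1-e^{jx}|^2\cos^{4m}x$. The function $h$ vanishes on the lags within the second subarray, and is $O(a/M)$ on those within the first. The squared modulus of its second bracket averages to 2 over each period. Riemann sums then give

$$L'\|\mathbf R^+_{\rm Nest}-\mathbf R^-_{\rm Nest}\|_F^2\to\frac{8J_0\lambda}{\lambda_\star}\int_0^1\chi(x)\,dx,$$

$$L\|\mathbf R^+_{\mathcal U}-\mathbf R^-_{\mathcal U}\|_F^2\to8J_0\int_0^1(1-x)\chi(x)\,dx .$$

As $m\to\infty$, the normalized weight $\chi$ concentrates at $x=0$. Since $\lambda<\lambda_\star$, we can fix $m$ so that the second limit exceeds the first.

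Here $L\to\infty$ and $\|\mathbf R^\pm-\mathbf I\|_F\to0$. If such a limit equals $s^2$, Lyapunov's central limit theorem shows that the log-likelihood ratio of the two scenes tends to $\mathcal N(\pm s^2/2,s^2)$. Their total variation distance thus tends to $\operatorname{erf}(s/\sqrt8)$, which is strictly larger for the ULA. A simulator cannot increase total variation, so $\liminf\Delta$ is at least half of the gap. ∎

*Proof of (c):* We have $L'=M^{2\alpha-2+o(1)}$ and $J'=o(\log M)$. For each fixed $\varepsilon$, the right side of (5) is $M^{2\alpha-1+o(1)}$, whereas $N=\Theta(M^2)$. Apply Theorem 1(a). ∎

**Remark 2:** By (1), the two arrays of Theorem 2 have CRBs of the same order for every $\alpha\ge1$. The transition at $\alpha=3/2$ is therefore invisible to the CRB. Theorem 2 does not decide the boundary cases $\alpha=3/2$ and $\lambda=\lambda_\star$.

## V. Numerical Illustration

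The following values are evaluations of (7), not simulations. Let $J\ge J_0$ and $J=(\theta+o(1))\log M$, with $\theta\ge0$ fixed. Then $L=M^{2\alpha-2+o(1)}$, and so

$$N^\star=M^{\min\{2,\,2\alpha-1\}+\theta+o(1)}.$$

| Exponent of $N^\star$ | $\theta=0$ | $\theta=1/2$ | $\theta=1$ | $\theta=2$ |
|---|---|---|---|---|
| $\alpha=1$ | 1 | 1.5 | 2 | 3 |
| $\alpha=5/4$ | 1.5 | 2 | 2.5 | 3.5 |
| $\alpha\ge3/2$ | 2 | 2.5 | 3 | 4 |

Matching the CRB of a nested array to that of a ULA would suggest the exponent 2 in every cell. The true limit can be smaller or larger.

Consider the constant total power case $\alpha=1$. With a bounded number of snapshots, Theorem 1(a) gives $N^\star=O(M\log M)$, so no geometry provides a polynomial gain. To leading order, each further snapshot multiplies $N^\star$ by $e^c/(1+c)$, which is about $1.36$ for $c=1$. The value $M^2$ is passed at $L=(1+o(1))\log M/(c-\log(1+c))$.

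## VI. Conclusion

We replaced the CRB comparison of sparse and uniform arrays in the MD-SNR regime by a comparison over all decision problems with bounded loss. For a fixed number of uncorrelated sources of comparable power, and $J$ between a constant and a small power of $M$, the largest replaceable ULA has $M\min\{M,L\}e^{J}$ elements, up to a factor $e^{O(\sqrt J+\log\log M)}$. For $J$ of constant order, the virtual ULA of a nested array can be synthesized at a constant snapshot cost when $\alpha>3/2$, and cannot when $\alpha<3/2$. An efficient simulator that attains (7) throughout its range remains to be found.
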